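# Limits of Resource Augmentation for Metric Airports and Railways

Claude

*Autonomous unpublished manuscript*

## Abstract

In the airport and railway problem (AR), $n$ cities in a metric space have to be partitioned into trees of at most $k$ cities, with one airport opened in each tree, at minimum total length and opening cost. Adamaszek, Antoniadis, Kumar and Mömke allowed the algorithm to use trees of $\alpha k$ cities. They obtained ratio 4 for general metrics with $\alpha=2$, and a quasi-polynomial approximation scheme in the Euclidean plane with Steiner vertices for every fixed $\alpha>1$.

We determine how much augmentation general metrics require for a ratio close to 1. For all sufficiently large $k$, and all $\alpha\ge1$ bounded by a fixed power of $k$, the best polynomial-time ratio is $1+\Theta(\min\{1,k/\alpha\})$, unless P = NP. The hidden constants depend only on that power. Thus, for small fixed $\varepsilon$ and large $k$, trees of $\Theta(k^2/\varepsilon)$ cities are necessary and sufficient for ratio $1+\varepsilon$. The lower bound holds with uniform opening costs, and both bounds carry over to metric capacitated minimum spanning trees with unit demands.

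For non-uniform opening costs we also prove an explicit bound. Every ratio below $1+(\ln 2)/4\approx1.173$ is NP-hard to achieve, even with a sufficiently small constant augmentation.

## 1 Introduction

An instance of the airport and railway problem [2] consists of a set $V$ of $n$ cities, opening costs $a\colon V\to\mathbb R_{\ge0}$, distances $\mathrm{len}$ that obey the triangle inequality, and a capacity $k$. A solution is a spanning forest on $V$ with one open airport in each tree, where no tree has more than $k$ cities. It pays for its airports and for the length of its edges. We write opt for the minimum cost. As in [1], cities may coincide. Adding a tiny constant to all distances removes this feature from our constructions.

In the augmented problem $\mathrm{AR}_\alpha$, the output may have trees of up to $\alpha k$ cities, but its cost is still compared with opt. In the Euclidean plane with Steiner vertices, any fixed $\alpha>1$ suffices for a quasi-polynomial approximation scheme [1]. At the other extreme, for $\alpha k\ge n$ a minimum spanning tree computation solves the problem in every metric [2]. We ask where between these extremes general metrics begin to allow ratios close to 1.

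**Related work.** Adamaszek, Antoniadis, Kumar and Mömke [1] gave a $\frac43(2+\frac1p)$-approximation for metric $\mathrm{AR}_{1+p}$, where $0<p\le1$ and $pk$ is an integer. Jowhari and Nematollahi [10] improved this to $2+1/p$ when $1/p$ is an integer dividing $k$, which gives ratio 3 for $\mathrm{AR}_2$. Without augmentation, Salavatipour and Tian [12] obtained ratio 2 for uniform opening costs and $O(\log n)$ for arbitrary ones. Zhao and Xiao [14] reduced the latter to a large constant.

On the negative side, Jowhari and Nematollahi [10] give an APX-hardness result for AR on tree metrics. Their theorem concerns algorithms that respect the capacity, and it leaves the constant unspecified. We know of no earlier hardness of approximation for metric AR under augmentation. Our lower bounds use general metrics and say nothing about trees.

The metric capacitated minimum spanning tree problem (CMST) with unit demands [9] is the special case of AR in which $a(v)$ is the distance from $v$ to a root.

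**Our results.** Our main result shows that the ratio stays bounded away from 1 until the capacity is squared.

▶ **Theorem 1.** *For every integer $d\ge1$ there are $c>0$ and $k_0$ such that, for all fixed $k\ge k_0$ and $1\le\alpha\le k^d$, it is NP-hard to approximate metric $\mathrm{AR}_\alpha$ with capacity $k$ within $1+c\min\{1,k/\alpha\}$. This holds even for uniform opening costs, and for metric CMST with unit demands.*

In particular, the quasi-polynomial scheme of [1] does not extend to general metrics for any constant $\alpha$, unless NP has quasi-polynomial algorithms.

The proof exploits the fact that a city belongs to only one tree. In a yes-instance, a hub city collects up to $k-1$ leaves. In a no-instance, any cheap solution puts $\Omega(k)$ further cities behind most of these leaves. Stacking this construction gives the dependence on $\alpha$ beyond $k$. A short algorithm shows that this dependence is the right one.

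▶ **Theorem 2.** *For $\alpha\ge2k$, metric $\mathrm{AR}_\alpha$ with arbitrary opening costs has a polynomial-time algorithm with ratio $1+k/\lfloor\alpha/2\rfloor\le1+4k/\alpha$.*

▶ **Corollary 3.** *Assume P ≠ NP. The best polynomial-time ratio for metric $\mathrm{AR}_\alpha$ is*

1. *$1+\Theta_d(\min\{1,k/\alpha\})$ for $k\ge k_0(d)$ and $1\le\alpha\le k^d$;*
2. *$1+\Theta(\beta^{-2})$ for $\alpha=\beta\sqrt n$, where $\beta\ge1$ is fixed and $k$ is part of the input.*

These bounds determine the excess over 1 up to a constant factor, and the constant $c$ from our proof is very small. For augmentation close to 1, a different reduction gives a substantial constant.

▶ **Theorem 4.** *For every $\varepsilon>0$ there are $p>0$ and $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to approximate metric $\mathrm{AR}_{1+p}$ with non-uniform opening costs within $1+(\ln2)/4-\varepsilon$. In particular, this holds for AR without augmentation.*

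Here the sizes of groups of coincident cities force most trees to choose between following one of a few prescribed routes and paying for a detour. Only in a yes-instance can the routes pick up all the remaining cities on their way.

Section 2 proves Theorems 1 and 2 and Corollary 3. Section 3 proves Theorem 4.

## 2 The Case of Large Augmentation

### 2.1 The Algorithm

Like the algorithm of [1], ours cuts an infeasible solution into pieces and assigns the pieces to airports. However, we cannot afford to double edges, so we start from a tree of bounded degree. Let $s=\lfloor\alpha/2\rfloor\ge k$.

**Step 0: Bounding the degrees. Infeasible solution $S_0$.** Add a root, joined to each city $v$ by an edge of cost $a(v)$. An optimal solution becomes a spanning tree of cost opt in which every city has degree at most $k$.

We use the following theorem of Singh and Lau [13]. Given degree bounds that some spanning tree obeys, one can find in polynomial time a spanning tree that exceeds each bound by at most one and costs no more than any tree obeying the bounds.

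This gives a rooted tree of cost at most opt in which each city has at most $k$ children. We open airports at the children of the root and remove the root.

**Step 1: Cutting off blocks. Infeasible solution $S_1$.** While some city has at least $s$ cities in its subtree, choose a deepest such city and detach its subtree as a *block*. If that city has an airport, close it.

A block has between $s$ and $1+k(s-1)\le ks$ cities. Every other remaining tree has fewer than $s$ cities and keeps its airport. The cost is still at most opt.

**Step 2: Matching blocks to airports.** Let the cost of matching a block $T$ to a city $u$ be $a(u)+\min_{v\in T}\mathrm{len}(v,u)$. Compute a cheapest matching of the blocks to distinct cities, and open an airport at every matched city.

▶ **Lemma 5.** *The matching costs at most $(k/s)\,\mathrm{opt}$.*

**Proof.** We follow the flow argument of [1, Lemma 6]. Let $b(v)$ be the airport of $v$ in an optimal solution. For each block $T$ and each $v\in T$, match a fraction $1/|T|$ of $T$ to $b(v)$. Every block is fully matched, and every city receives at most $k/s\le1$.

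The quantity $a(b(v))+\mathrm{len}(v,b(v))$ is at most the cost of the optimal component containing $v$. Each optimal component is charged at most $k$ times, each time with weight at most $1/s$. The lemma follows from the integrality of the bipartite matching polytope. ◀

**Step 3: Separating the airports. Feasible solution $S_2$.** In every tree that now contains airports, delete edges until each resulting subtree contains exactly one. Then join each block without an airport to its matched city by a shortest edge.

Each subtree has one airport, so it receives at most one block. Hence all components have at most $2ks\le\alpha k$ cities. The new airports and edges are paid for by the matching, and Theorem 2 follows.

### 2.2 Label Cover and Hypergraph Vertex Cover

A *label cover* instance consists of a biregular bipartite graph with sides $Y$ and $Z$, label sets $\Sigma$ and $\Sigma'$, and a map $\pi_{yz}\colon\Sigma\to\Sigma'$ for each edge. A labeling $\sigma$ satisfies $yz$ if $\pi_{yz}(\sigma(y))=\sigma(z)$.

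▶ **Theorem 6** ([5, 11], in the regular form of [7]). *For every $\eta>0$ there is a polynomial-time reduction from 3SAT to label cover instances whose degrees and label sets depend only on $\eta$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\eta$ fraction.*

We call these the yes-case and the no-case.

▶ **Observation 1.** *In the no-case, fix a partial labeling $\sigma$ of $Y$. Choose a uniform $z\in Z$ and two independent uniform neighbors $y,y'$ of $z$. With probability at most $\eta$, both are labeled and $\pi_{yz}(\sigma(y))=\pi_{y'z}(\sigma(y'))$.*

Indeed, giving each $z$ the projected label of a random neighbor satisfies at least this fraction of the edges in expectation.

The next lemma is a simple variant of the long code reductions for hypergraph vertex cover; see Dinur, Guruswami, Khot and Regev [6]. We include a proof because we need bounded degrees. A vertex set is *independent* if it contains no hyperedge.

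▶ **Lemma 7.** *Let $\delta=1/q$ for an integer $q\ge2$. There are integers $D,\Delta\ge1$ and a polynomial-time reduction from 3SAT to hypergraphs $(U,E)$ of maximum degree at most $\Delta$, with exactly $D|U|$ nonempty, possibly repeated hyperedges, such that:*

1. *in the yes-case there is a vertex cover of size $\delta|U|$;*
2. *in the no-case every independent set has size at most $\delta|U|$.*

**Proof.** Apply Theorem 6 and let $U=Y\times[q]^\Sigma$. Write $U_y=\{y\}\times[q]^\Sigma$. Consider any $z$ and any two neighbors $y,y'$ of $z$, possibly equal. A nonempty set $e\subseteq U_y\cup U_{y'}$ is a hyperedge if, for all labels with $\pi_{yz}(\ell)=\pi_{y'z}(\ell')$, it contains a vertex $(y,x)$ with $x_\ell=1$ or a vertex $(y',x)$ with $x_{\ell'}=1$.

In the yes-case, a satisfying labeling $\sigma$ gives the cover $\{(y,x):x_{\sigma(y)}=1\}$.

Now let $I$ be independent with $|I|>\delta|U|$. Call $y$ *dense* if $|I\cap U_y|\ge\delta|U_y|/2$. At least a $\delta/2$ fraction of $Y$ is dense. For dense $y$, let $\Sigma_y$ be the set of labels $\ell$ such that no $(y,x)\in I$ has $x_\ell=1$. Then $(1-\delta)^{|\Sigma_y|}\ge\delta/2$, so $|\Sigma_y|\le q\ln(2q)$.

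If $y,y'$ are dense neighbors of $z$, the nonempty set $I\cap(U_y\cup U_{y'})$ is not a hyperedge. So $\Sigma_y$ and $\Sigma_{y'}$ contain labels with equal projections. Label each dense $y$ uniformly from $\Sigma_y$. By biregularity and the Cauchy–Schwarz inequality, the probability in Observation 1 is at least $(\delta/2)^2/(q\ln(2q))^2$ in expectation. Choosing $\eta$ smaller than this proves (2).

The degrees are bounded by a constant $D$, so $|E|\le D|U|$. Also, every $U_y$ is a hyperedge, so $|E|=\Omega(|U|)$. Repeating each hyperedge a bounded number of times therefore gives exactly $D|U|$ hyperedges and keeps the degrees bounded. ◀

Taking disjoint copies of the hypergraph preserves all properties in the lemma.

### 2.3 The Lower Bound

**Step 0: Choosing the parameters.** Put
$$t=d+1,\qquad\theta=2t+2,\qquad\gamma=6\theta+4.$$
We apply Lemma 7 to the same formula $t$ times. Start with $\delta_t=1/\gamma$. Once $\delta_j$ is chosen, let $D_j$ be the corresponding constant $D$, and set $\delta_{j-1}=\delta_j/(\gamma D_j)$. Let $\Delta$ bound the degrees of all $t$ hypergraphs. By taking disjoint copies, we may assume that all of them have the same number $N$ of vertices.

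Let $w=\lfloor k/(3\Delta)\rfloor$, and let $m$ be the least integer with
$$m\ge4\gamma\qquad\text{and}\qquad w\,(m/2)^d\ge8\alpha. \tag{1}$$
Since $\alpha\le k^d$, for $k\ge k_0(d)$ we have $m\le w$ and $k\ge8\gamma$. The minimality of $m$ gives
$$m^d=O_d(\max\{1,\alpha/k\}). \tag{2}$$

**Step 1: Building the instance.** Level $j\in[t]$ is a hypergraph $(J_j,F_j)$ made of disjoint copies of the $j$-th hypergraph. We call its vertices *junctions* and its hyperedges *feeders*. Choose the numbers of copies so that $|J_t|$ is the least multiple of $N$ that is at least $k$, and
$$|F_j|=D_j|J_j|\quad(j\le t),\qquad |J_j|=m|F_{j+1}|\quad(j<t).$$

Every junction is a city. Every feeder of level $j\ge2$ is also a city. Every feeder of level 1 is a *town* of $w$ coincident cities.

For $j<t$, partition $J_j$ arbitrarily into groups of size $m$, and assign the feeders of level $j+1$ bijectively to these groups as their *hubs*. Partition $J_t$ into $\lceil|J_t|/(k-1)\rceil$ groups of size at most $k-1$, and give each group a new city as its hub. The set $H$ of these *top hubs* satisfies $|H|\le4|J_t|/k$.

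Define
$$Q=\frac{\delta_t|J_t|}{2},\qquad\xi_j=\frac{Q}{\delta_j|J_j|}.$$
Then $\xi_t=1/2$, $\xi_{j+1}/\xi_j=m/\gamma\ge4$, and $|H|\le Q$.

A *site* is a junction, a feeder or a top hub. Distances between sites are as follows:

- a feeder of level $j$ is at distance $2-\xi_j$ from each junction it contains;
- a junction of level $j$ is at distance $2-2\xi_j$ from its hub;
- all other pairs of sites are at distance 2.

These distances lie in $[1,2]$, so the triangle inequality holds. Every opening cost is 2. Adding a root at distance 2 from all cities gives an equivalent metric CMST instance.

**Step 2: Accounting for the cost.** Root every tree of a solution at its airport. Each city pays for the edge to its parent, or pays 2 if it is a root. Give each site a *base price*:

- $2-\xi_j$ for a feeder of level $j$;
- $2-2\xi_j$ for a junction of level $j$;
- 1 for a top hub.

Let $B$ be the sum of the base prices. The *excess* of a site is the total payment of its cities minus its base price.

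A junction is *regular* if its parent is its hub. A feeder is *regular* if exactly one of its cities has no parent inside the site, and that city is the child of a junction contained in the feeder.

▶ **Lemma 8.** *Every excess is nonnegative. On level $j$, an irregular junction has excess at least $\xi_j$, and an irregular feeder has excess at least $\xi_j/2$.*

**Proof.** Regular sites pay exactly their base price, and top hubs pay at least 1. An irregular junction pays at least $2-\xi_j$. An irregular feeder of level $j\ge2$ pays at least $2-2\xi_{j-1}\ge2-\xi_j/2$.

In an irregular town, either some city pays 2, or two cities pay at least 1 each. Its excess is therefore at least $\xi_1$. ◀

**Step 3: Comparing the two cases.**

▶ **Lemma 9.** *In the yes-case, $\mathrm{opt}\le B+(\theta-1)Q$.*

**Proof.** On each level $j$, open airports at a vertex cover of size $\delta_j|J_j|$. Attach each feeder to one of its junctions in the cover. Attach each junction outside the cover to its hub, and open all top hubs.

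Junctions outside the covers are leaves. So the tree of a top hub has at most $k$ cities, and the tree of a cover junction has at most $1+\Delta(w+1)\le k$ cities. The total excess is
$$\sum_{j=1}^t2\xi_j\delta_j|J_j|+|H|\le(2t+1)Q.\qquad◀$$

▶ **Lemma 10.** *In the no-case, every spanning forest with airports of cost at most $B+\theta Q$ has a tree with more than $\alpha k$ cities.*

**Proof.** By Lemma 8, level $j$ has at most $\theta\delta_j|J_j|$ irregular junctions and at most $2\theta\delta_j|J_j|$ irregular feeders.

Put $W_j=w(m/2)^{j-1}$. Call a junction or feeder of level $j$ *good* if it is regular and its subtree has at least $W_j$ cities. Otherwise call it *bad*. We show by induction that
$$\text{level } j \text{ has at most } \tfrac{\gamma}{2}\,\delta_j|J_j| \text{ bad junctions.} \tag{3}$$

First we count the regular bad feeders of level $j$. For $j=1$ there are none. For $j\ge2$, the group of such a feeder contains more than $m/2$ bad junctions, because every good junction of the group is its child. By induction, the number of these feeders is at most
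$$\frac{\gamma\delta_{j-1}|J_{j-1}|}{m}=\gamma\delta_{j-1}D_j|J_j|=\delta_j|J_j|.$$
So level $j$ has at most $(2\theta+1)\delta_j|J_j|$ bad feeders.

Let $X\subseteq J_j$ consist of the junctions that have no good feeder of level $j$ as a child. Every hyperedge contained in $X$ is a bad feeder. Deleting one vertex from each such hyperedge leaves an independent set. Lemma 7 therefore gives $|X|\le(2\theta+2)\delta_j|J_j|$. Every regular junction outside $X$ is good, and $3\theta+2=\gamma/2$. This proves (3).

Since $\delta_t=1/\gamma$, at least half of $J_t$ is good. As $|H|\le4|J_t|/k$, some top hub has at least $k/8$ good children. By (1), its tree has more than $kW_t/8\ge\alpha k$ cities. ◀

**Proof of Theorem 1.** The sets $F_1,J_1,F_2,\dots,J_t,H$ have nonincreasing sizes, and
$$|F_1|=m^dD_1\cdots D_t\,|J_t|.$$
Hence $B+\theta Q=O_d(m^d|J_t|)$, whereas $Q=|J_t|/(2\gamma)$. By Lemmas 9 and 10, an algorithm for $\mathrm{AR}_\alpha$ decides 3SAT if its ratio is at most
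$$1+\frac{Q}{B+(\theta-1)Q}=1+\Omega_d(m^{-d}).$$
The theorem now follows from (2). ◀

**Proof of Corollary 3.** Part (1) follows from Theorems 1 and 2, together with the constant-factor algorithms of [1] for $2\le\alpha<2k$ and of [14] for $\alpha<2$.

For the upper bound in (2), the case $\alpha k\ge n$ is solved exactly by [2]. Otherwise $k/\alpha<n/\alpha^2=\beta^{-2}$. Use Theorem 2 if $\beta^2\ge2$, and [1] if not.

For the lower bound, note that the construction takes time polynomial in $N$ and $k$. Use it with $d=2$, with $k=N$, and with an augmentation $\alpha'$ satisfying $k\le\alpha'\le k^2$. Then $|J_t|=k$, and (2) gives
$$n\le(2t+1)\,w|F_1|\le C\alpha'k$$
for an absolute constant $C\ge1$. Set $\alpha'=C\beta^2k$, taking $N$ large enough that $k\ge k_0$ and $\alpha'\le k^2$. Then $\beta\sqrt n\le\alpha'$, so the gap $1+c/(C\beta^2)$ applies to augmentation $\beta\sqrt n$. ◀

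## 3 The Case of Small Augmentation

The proof of Theorem 4 combines three known ideas:

- Feige's set systems for maximum coverage [7];
- random constructions with few short cycles that force prescribed routes, as in Andrews [3] and Andrews and Zhang [4];
- the encoding of terminal pairs by powers of two, as used for point-to-point connection in [8].

Fix a small $\varepsilon>0$, and put
$$\kappa=\max_{\varphi\ge0}\left(1-e^{-\varphi}-\frac{\varphi}{2}\right)=\frac{1-\ln2}{2}.$$

### 3.1 Set Systems with Few Short Cycles

We consider systems of sets $S(g,\ell)$, where $g\in[N]$ is called a *pair* and $\ell\in\Sigma$ is a label. All sets have size $M$ and lie in a ground set of $MN$ *points*.

A *selection* $\sigma$ assigns one label each to some of the pairs. Let $|\sigma|$ be the number of labeled pairs, and let $\mathrm{cov}(\sigma)$ be the size of the union of the selected sets.

The *incidence multigraph* has an edge between $g$ and a point for each label $\ell$ such that $S(g,\ell)$ contains the point. Put $\rho=\lceil3M/\varepsilon\rceil$. A pair is *clean* if no nonempty closed non-backtracking walk with at most $2\rho$ edges starts at it.

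▶ **Lemma 11.** *There is a deterministic polynomial-time reduction from 3SAT to such set systems, in which $M\ge1/\varepsilon$, $|\Sigma|$ and a bound on the degrees of the incidence multigraph depend only on $\varepsilon$, such that:*

1. *all but at most $\varepsilon N$ pairs are clean;*
2. *in the yes-case some selection partitions the points;*
3. *in the no-case every selection satisfies $\mathrm{cov}(\sigma)-M|\sigma|/2\le(\kappa+4\varepsilon)MN$.*

**Proof.** Choose an integer $r$ so large that
$$1-(1-1/r)^j-\frac{j}{2r}\le\kappa+\varepsilon\qquad\text{for all }0\le j\le r.$$
Apply Theorem 6 with $\eta=\varepsilon/r^2$.

*The base system.* A *cell* is a tuple $(z,y_1,\dots,y_r)$ in which the $y_i$ are neighbors of $z$, with repetitions allowed. Each cell has its own $b$ elements, namely equally many copies of every function $x\colon\Sigma'\to[r]$. We take $b\ge1/\varepsilon$ so large that
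$$\frac{\varepsilon^2b}{2r}\ge r\ln(|\Sigma|+1)+1. \tag{4}$$
An element $x$ of this cell belongs to $S_0(y,\ell)$ if, for some position $i$, we have $y_i=y$ and $x(\pi_{yz}(\ell))=i$. Every position of every cell contributes $b/r$ elements to each set of the vertex occupying it. By biregularity, all sets have the same constant size $M\ge b$, and there are $M|Y|$ elements.

For a satisfying labeling $\sigma$, the element $x$ lies only in the chosen set of $y_{x(\sigma(z))}$. So the chosen sets form a partition.

In the no-case, take a partial labeling $\sigma_0$ of $Y$. By Observation 1, in all but an $\varepsilon$ fraction of the cells the labeled positions have pairwise different projected labels. If such a cell has $j$ labeled positions, the covered fraction of its elements is $1-(1-1/r)^j$. The values $jb/r$ sum to $M|\sigma_0|$ over all cells. Therefore
$$\mathrm{cov}(\sigma_0)-\frac{M|\sigma_0|}{2}\le(\kappa+2\varepsilon)M|Y|. \tag{5}$$

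*The lift.* Let $L$ be a large constant. For every incidence $e\in S_0(y,\ell)$, choose an independent uniform permutation $\tau_{y,\ell,e}$ of $[L]$. The pairs are the $N=L|Y|$ copies $(y,i)$, and the points are the copies $(e,i)$. Define
$$S((y,i),\ell)=\{(e,\tau_{y,\ell,e}(i)):e\in S_0(y,\ell)\}.$$
Property (2) holds for all choices of the permutations: give all copies of $y$ the same label.

Fix a selection $\sigma$, and let $f(y,\ell)$ be the fraction of the copies of $y$ that have label $\ell$. Let $\sigma_0$ be the random partial labeling in which each $y$ independently receives label $\ell$ with probability $f(y,\ell)$. Over the random permutations, a point $(e,i)$ is uncovered with probability
$$\prod_y\ \prod_{\ell:\,e\in S_0(y,\ell)}(1-f(y,\ell))\ \ge\ \prod_y\Bigl(1-\sum_{\ell:\,e\in S_0(y,\ell)}f(y,\ell)\Bigr).$$
The right side is the probability that $\sigma_0$ leaves $e$ uncovered.

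Call a cell *fair* if no selection covers more of its points than the expected number for that selection plus $\varepsilon bL$. For a fixed selection, the number of covered points of the cell is determined by at most $brL$ values of the permutations. Reveal these values one at a time. Two outcomes of one step can be coupled by a transposition, which changes the count by at most 1. By Azuma's inequality, the count exceeds its mean by more than $\varepsilon bL$ with probability at most $\exp(-\varepsilon^2bL/(2r))$. At most $(|\Sigma|+1)^{rL}$ selections have to be distinguished for one cell. By (4), the cell is unfair with probability at most $e^{-L}$.

Next, reveal the incidence multigraph by breadth-first search from a given pair to depth $2\rho$. This reveals at most $C$ edges, where $C$ depends only on $\varepsilon$. Each edge leads to a known vertex with probability at most $(C+1)/(L-C)$. If none does, the pair is clean.

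For a large enough constant $L$, the fraction of unfair cells plus the fraction of unclean pairs thus has expectation at most $\varepsilon$. Each of the underlying events depends on a bounded number of permutations. The method of conditional expectations therefore finds, in polynomial time, permutations for which this sum is at most $\varepsilon$.

This gives (1). It also gives $\mathrm{cov}(\sigma)\le L\,\mathbb E[\mathrm{cov}(\sigma_0)]+2\varepsilon MN$ for every selection $\sigma$. Since $|\sigma|=L\,\mathbb E|\sigma_0|$, property (3) follows from (5). ◀

### 3.2 The Reduction

**Step 0: The routes.** We build a multigraph $\Gamma$. Its vertices are the points and two *terminals* $s_g,t_g$ for each pair $g$. For each $g$ and $\ell$, add a path from $s_g$ to $t_g$ through the points of $S(g,\ell)$, in any order. Its first and last edges have length $M/2$, and its other edges have length 1. We call this path a *route* of $g$.

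▶ **Lemma 12.** *If $g$ is clean, every simple path from $s_g$ to $t_g$ with at most $\rho$ edges is a route of $g$.*

**Proof.** Split the path into maximal segments whose edges come from routes of a single pair. Let these pairs be $g=g_0,g_1,\dots,g_h=g$. The segments meet at distinct points $e_1,\dots,e_h$. If $h\ge1$, then $g_0,e_1,g_1,\dots,e_h,g_h$ is a closed non-backtracking walk with at most $2\rho$ edges, which is impossible.

So the path uses only edges of routes of $g$. Two such routes share no point, since that would give a closed non-backtracking walk with two edges. ◀

**Step 1: The cities.** The graph $\Gamma$ has bounded degree, and its edges have length at least 1. We can therefore greedily assign colors $\chi(g)\in[q]$, with $q$ depending only on $\varepsilon$, so that distinct pairs with terminals within distance $\rho$ get different colors. Set
$$p=\frac{2^{-q-3}}{\rho+1},\qquad\Lambda=\Bigl\lfloor\frac{k}{2^{q+1}}\Bigr\rfloor,\qquad A_g=2^{\chi(g)}\Lambda.$$
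For $k\ge k_0(\varepsilon)$ we have
$$(\rho+1)(pk+M)\le\Lambda,\qquad\text{and hence}\qquad pk\le\varepsilon\Lambda. \tag{6}$$

Place one city at each point, $A_g$ cities at $s_g$, and $k-M-A_g$ cities at $t_g$. This gives $kN$ cities. One city at each $t_g$ has opening cost 0, and all other cities have opening cost $3MN$. Distances are shortest-path distances in $\Gamma$, truncated at $3MN$.

In the yes-case, take the selection from Lemma 11(2), and let each selected route collect all cities on it. Each tree then has exactly $k$ cities and a free airport. Thus
$$\mathrm{opt}\le2MN. \tag{7}$$

**Step 2: The no-case.**

▶ **Lemma 13.** *In the no-case, every solution with trees of at most $(1+p)k$ cities costs at least $(2+\frac{\ln2}{2}-8\varepsilon)MN$.*

**Proof.** We may assume that the cost is less than $3MN$. Then only free airports and untruncated distances are used. Open all free airports and delete edges to separate them. The solution now has exactly $N$ components, and its total unused capacity is
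$$(1+p)kN-kN=pkN\le\varepsilon\Lambda N. \tag{8}$$

*The cost of a component.* For a component $C$, replace its edges by shortest paths in $\Gamma$, and let $\Gamma_C$ be a spanning tree of their union. Suppose that $\Gamma_C$ contains $h_C$ terminals and $l_C$ points.

If $\Gamma_C$ is a single vertex, it is some $t_g$, and $C$ leaves at least $\Lambda$ capacity unused. By (8), there are at most $\varepsilon N$ such components. In every other $\Gamma_C$, at least $h_C$ of the $h_C+l_C-1$ edges have length $M/2$, since no two terminals are adjacent. Using $M\ge1/\varepsilon$, we obtain
$$\mathrm{cost}\ \ge\ \frac M2\sum_Ch_C+\sum_Cl_C-2\varepsilon MN. \tag{9}$$

*Clusters.* Form the bipartite graph on the $N$ components and the $2N$ terminals in which $C$ is adjacent to the terminals of $\Gamma_C$. Call its connected components *clusters*, and let $\nu$ be their number. Counting edges gives
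$$\sum_Ch_C\ge3N-\nu. \tag{10}$$

All cities at a terminal are served by components of its cluster. A cluster with $j$ components contains exactly $j$ terminals of the form $t_g$, and $j\ge1$. For a cluster $P$, let $\Gamma_P$ be the union of its trees $\Gamma_C$. This graph is connected. Call $P$ *short* if $\Gamma_P$ has total length at most $\rho$. At most $3MN/\rho\le\varepsilon N$ clusters are not short.

*Most short clusters are balanced.* Call $P$ *balanced* if, for every $g$, it contains either both of $s_g,t_g$ or neither. Consider a short unbalanced cluster with $j$ components, which together serve $l$ cities located at points. Both $j$ and $l$ are at most $\rho+1$. The cluster serves $j(k-M)+\Xi+l$ cities, where
$$\Xi=\sum_{s_g\in P}A_g-\sum_{t_g\in P}A_g.$$

The pairs with a terminal in $P$ have distinct colors, so $\Xi$ is a nonzero multiple of $2\Lambda$. The capacity bound and (6) give $\Xi\le j(pk+M)\le\Lambda$. Hence $\Xi\le-2\Lambda$. Since $l\le\Lambda$, the cluster leaves at least $\Lambda$ capacity unused. By (8), at most $\varepsilon N$ short clusters are unbalanced.

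*Reading off a selection.* In each short balanced cluster, choose one pair with both terminals in it. Different clusters give different pairs, and at most $\varepsilon N$ of these are unclean. For each clean one, Lemma 12 shows that $\Gamma_P$ contains one of its routes. These routes define a selection $\sigma$ with
$$|\sigma|\ge\nu-3\varepsilon N. \tag{11}$$

Every point lies in at least one tree $\Gamma_C$. A point on $i$ selected routes lies in at least $i$ of these trees, because the routes come from different clusters. Therefore
$$\sum_Cl_C\ \ge\ M|\sigma|+MN-\mathrm{cov}(\sigma). \tag{12}$$

Substituting (10), (11) and (12) into (9), and applying Lemma 11(3), yields
$$\mathrm{cost}\ \ge\ \frac52MN-\Bigl(\mathrm{cov}(\sigma)-\frac{M|\sigma|}{2}\Bigr)-4\varepsilon MN\ \ge\ \Bigl(\frac52-\kappa-8\varepsilon\Bigr)MN.$$
Finally, $\frac52-\kappa=2+\frac{\ln2}{2}$. ◀

By (7) and Lemma 13, any ratio below $1+(\ln2)/4-4\varepsilon$ for $\mathrm{AR}_{1+p}$ decides 3SAT. Rescaling $\varepsilon$ proves Theorem 4.
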